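\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\toP}{\stackrel{\mathcal{P}}{\rightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\rightarrow}}

\begin{document}

\title{\bf A Short Proof of the Asymptotic Normality of the Minimum Penalized $S$-Divergence Estimators under Discrete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Ghosh and Basu on the consistency and asymptotic normality of minimum penalized $S$-divergence estimators. An exact identity separates the data from the parameter in each term of the estimating equation. One binomial moment bound then controls the errors, and one contraction argument gives both conclusions. The original assumptions are used unchanged when the exponent $A$ of the divergence is below one, which includes every divergence left undefined by an empty cell. For $A\ge1$ the theorem as originally stated is false for every non-trivial penalty. We give counterexamples, and the same proof covers this range under explicit tail conditions.
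\end{abstract}

\section{Introduction}

Robust minimum divergence estimators often give too much weight to the empty cells of a discrete sample, and some of them are undefined when a cell is empty. A standard remedy is to replace that weight by a penalty factor $h$ (Harris and Basu, 1994; Basu and Basu, 1998). Mandal et al.\ (2010) showed that this leaves the limit distribution unchanged for finitely defined disparities. Ghosh and Basu (2017, Theorem 4.3) stated the corresponding result for the whole $S$-divergence family of Ghosh et al.\ (2017), under Assumptions (SA1)--(SA7) of Ghosh (2015).

Their argument adapts that of Ghosh (2015), which in turn follows Lindsay (1994). The linearization error is compared with squared Hellinger residuals. The divergence is then expanded to third order on a sphere to obtain consistency, and the estimating equation is expanded again to obtain normality. The empty cells need a correction at each stage. The recent treatment of a larger, unpenalized family by Roy et al.\ (2026) also builds on the lemmas of Ghosh (2015). Kuchibhotla and Basu (2017) give a different general framework, for minimizers of disparities. We know of no other proof for the penalized $S$-divergences.

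The present proof starts from identity (\ref{EQ:key}) below. It writes the error of the estimating function as a series of deterministic functions of $\theta$, with random coefficients that are free of $\theta$. It then suffices to bound moments of a single binomial variable. No Hellinger residuals, expansion of the divergence or separate consistency proof are needed, and no lemma of the above papers is used. Three ingredients are classical. Dominating the cellwise remainders by $g^{1/2}$ times the score goes back to Simpson (1987) and Lindsay (1994). Inverse binomial moments are well known (see Chao and Strawderman, 1972). Finding a root by the inverse function argument is the idea of Foutz (1977).

The scope of the result depends on $A=1+\lambda(1-\alpha)$. For $A<1$ we prove the theorem under exactly the original assumptions, for every $h$ and without requiring the model to be correct. For $A\ge1$ this cannot be done: the statement fails for every $h$ other than $1/A$, the value at which there is no penalty. So, among properly penalized estimators, \emph{the original statement is true if and only if $A<1$}. For $A\ge1$ we prove it under additional tail conditions.

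Section \ref{SEC:setup} fixes the notation and the assumptions, and Section \ref{SEC:proof} contains the whole proof. Section \ref{SEC:large} discusses the range $A\ge1$ and gives the counterexamples. Section \ref{SEC:end} concludes.

\section{The Minimum Penalized $S$-Divergence Estimator (MPSDE)}
\label{SEC:setup}

Let $X_1,\ldots,X_n$ be independent observations from a probability mass function $g$ with support $\chi=\{0,1,2,\ldots\}$, and let $r_n(x)$ be the relative frequency of $x$. The model is $\{f_\theta:\theta\in\Theta\subseteq\mathbb{R}^p\}$, with score $u_\theta=\nabla\log f_\theta$. We usually suppress the argument $x$. The Euclidean norm of a vector or array is $|\cdot|$, and $C$ denotes constants free of $n$, $x$ and $\theta$.

Fix $\alpha\ge0$ and real $\lambda$ and $h$. Put $A=1+\lambda(1-\alpha)$, $B=1+\alpha-A$ and
$$
D(g,f)=\frac1A f^{1+\alpha}-\frac{1+\alpha}{AB}f^Bg^A+\frac1B g^{1+\alpha},
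$$
with limits taken when $A=0$ or $B=0$. The $S$-divergence and its penalized version are
$$
S(g,f_\theta)=\sum_x D(g,f_\theta),\qquad
PSD^h(r_n,f_\theta)=\sum_{x:r_n>0}D(r_n,f_\theta)+h\sum_{x:r_n=0}f_\theta^{1+\alpha}.
$$
Let $K(\delta)=\{(1+\delta)^A-1\}/A$, read as $\log(1+\delta)$ if $A=0$, and write
$$
\delta_n=\frac{r_n}{f_\theta}-1,\qquad \delta_g=\frac{g}{f_\theta}-1,\qquad
e_\theta=f_\theta^{1+\alpha}u_\theta,\qquad \psi_\theta=K(\delta_g)e_\theta .
$$
In all cases $\nabla D(g,f_\theta)=-(1+\alpha)\psi_\theta$. The estimating equation of the MPSDE is
\begin{equation}
U_n(\theta):=\sum_{x:r_n>0}K(\delta_n)e_\theta-h\sum_{x:r_n=0}e_\theta=0,
\label{EQ:est}
\end{equation}
and the population version of $U_n$ is $U(\theta)=\sum_x\psi_\theta$. The best fitting parameter $\theta^g$ is the point at which $S(g,f_\theta)$ attains its finite minimum. With everything evaluated at $\theta^g$, define
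\begin{equation}
\varphi=K'(\delta_g)f_\theta^\alpha u_\theta,\qquad V_g=\mathrm{Var}_g\,\varphi(X),\qquad
J_g=-\sum_x\nabla\psi_\theta=E_g[\varphi u_\theta^T]-\sum_xK(\delta_g)\nabla e_\theta .
\label{EQ:JV}
\end{equation}
Thus $J_g$ is the limiting Hessian, as in Equation (23) of Ghosh (2015).\footnote{Equation (9) of that paper prints $\nabla^2f_\theta$ in place of $\nabla e_\theta=\nabla^2(f_\theta^{1+\alpha})/(1+\alpha)$. The two formulas for $J_g$ agree when $\alpha=0$ or the model is correct. Equation and theorem numbers refer to the arXiv versions.} The assumptions of that paper are the following.

\begin{itemize}
\item[(SA1)] The model is identifiable.
\item[(SA2)] Every $f_\theta$ has the same support $\chi$ as $g$.
\item[(SA3)] Each $f_\theta(x)$ is three times differentiable on an open set $\omega\subseteq\Theta$ containing $\theta^g$.
\item[(SA4)] $J_g$ is positive definite.
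\item[(SA5)] $\sum_x g^{1/2}f_\theta^\alpha\,(|u_\theta|+|u_\theta|^2+|\nabla u_\theta|)$ is bounded on $\omega$.
\item[(SA6)] $f_\theta^\alpha\,(|\nabla^2u_\theta|+|\nabla u_\theta||u_\theta|+|u_\theta|^3)\le M(x)$ on $\omega$, where $\sum_x gM$ and $\sup_\omega\sum_xf_\theta M$ are finite.
\item[(SA7)] $K'(\delta_g)=(g/f_\theta)^{A-1}\le C$ for all $x\in\chi$ and $\theta\in\omega$.
\end{itemize}

\section{Asymptotic Properties of the MPSDE}
\label{SEC:proof}

For each cell put $t_n=r_n/g$, and let $I_n$ be the indicator of $\{t_n=0\}$. Set $\xi_n=K(t_n-1)$ if $t_n>0$ and $\xi_n=0$ otherwise. None of these involves $\theta$. Define also the deterministic functions
$$
a_\theta=g^Af_\theta^Bu_\theta=gK'(\delta_g)f_\theta^\alpha u_\theta,\qquad b_\theta=\psi_\theta+he_\theta .
$$
In an occupied cell $K(\delta_n)=K(\delta_g)+(g/f_\theta)^A\xi_n$, and in an empty cell $-he_\theta=\psi_\theta-b_\theta$. Hence, term by term,
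\begin{equation}
U_n(\theta)=U(\theta)+\sum_x\xi_n\,a_\theta-\sum_xI_n\,b_\theta .
\label{EQ:key}
\end{equation}

We need three short lemmas. They involve the exponents
$$
s=1/\max(1,A),\qquad q=1/\max(1,A-\tfrac12),
$$
both of which equal $1$ when $A\le1$.

\begin{lemma}\label{LEM:bin}
Let $m=ng(x)$. For all $n$ and $x$,
$$
E(\sqrt m\,I_n)\le E|\sqrt m\,(t_n-1)|\le1,\qquad E|\xi_n|^s\le C,\qquad E|\sqrt m\,\xi_n|^q\le C .
$$
\end{lemma}

\begin{proof}
Write $t=t_n=Y/m$, where $Y\sim\mathrm{Bin}(n,g)$. The first claim follows from $I_n\le|t-1|$ and $E(t-1)^2\le1/m$. For an integer $j\ge1$,
$$
E\,\frac1{(Y+1)\cdots(Y+j)}=\frac{P\{\mathrm{Bin}(n+j,g)\ge j\}}{(n+1)\cdots(n+j)\,g^j}\le m^{-j}.
$$
Since $Y+i\le(i+1)Y$ when $Y\ge1$, this gives $E[t^{-j};t>0]\le(j+1)!$. Also $Et=1$, and $EY^j\le C_jm^j$ when $m\ge1$, because the $i$th factorial moment of $Y$ is at most $m^i$. So, for each fixed real $c$,
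\begin{equation}
E[t^c;\,t>0]\le C\qquad\mbox{if } c\le1 \mbox{ or } m\ge1.
\label{EQ:mom}
\end{equation}
By the mean value theorem, $|\xi_n|\le|t-1|(1+t^{A-1})$ when $t>0$. With (\ref{EQ:mom}) this bounds $E|\xi_n|$ for $A\le1$. With (\ref{EQ:mom}) and the Cauchy--Schwarz inequality, it bounds $E|\sqrt m\,\xi_n|$ whenever $A\le3/2$ or $m\ge1$. In particular the lemma is proved for $A\le1$.

For $A>1$ we have $|\xi_n|\le1+t^A$, so $E|\xi_n|^s\le E(1+t)=2$. In the only remaining case, $A>3/2$ and $m<1$, we have $q(A-\frac12)=1$ and $Aq\le2$. Hence $E|\sqrt m\,\xi_n|^q\le1+EY^2/m\le3$.
\end{proof}

\begin{lemma}\label{LEM:dct}
Suppose that $Z_n(x)\toP0$ for each $x$, and that $E|Z_n(x)|^c\le d(x)$, where $0<c\le1$ and $\sum_xd(x)<\infty$. Then $\sum_x|Z_n(x)|\toP0$.
\end{lemma}

\begin{proof}
We have $E\min(1,\sum_x|Z_n(x)|)\le\sum_xE\min(1,|Z_n(x)|)$. Each term on the right tends to zero and is at most $d(x)$, so dominated convergence applies.
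\end{proof}

Fix a closed ball $\N\subset\omega$ centered at $\theta^g$. Assumptions (SA5)--(SA7) will be used only through the following summability properties.
\begin{itemize}
\item[(C1)] $\sum_x(|\psi_\theta|+|\nabla\psi_\theta|+|\nabla b_\theta|)$ converges uniformly on $\N$.
\item[(C2)] $\sum_x\sup_\N|\nabla a_\theta|^s<\infty$ and $\sum_x|g^{-1/2}a_{\theta^g}|^q<\infty$.
\item[(C3)] $\sum_x|g^{-1/2}b_{\theta^g}|<\infty$.
\end{itemize}

\begin{lemma}\label{LEM:cond}
If $A<1$, then (SA1)--(SA7) imply (C1)--(C3).
\end{lemma}

\begin{proof}
Let $L=\sup_\N f_\theta^\alpha(|u_\theta|+|u_\theta|^2+|\nabla u_\theta|)$. By (SA6) and $f_\theta^\alpha\le1$, both $f_\theta^\alpha(|u_\theta|+|u_\theta|^2)$ and the derivative of $f_\theta^\alpha\nabla u_\theta$ are bounded by $C(1+M)$. Hence $L\le C(1+M)+f_{\theta^g}^\alpha|\nabla u_{\theta^g}|$, and $\sum_xgL<\infty$ by (SA5) and (SA6). Now
$$
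\nabla a_\theta=gK'(\delta_g)f_\theta^\alpha(Bu_\theta u_\theta^T+\nabla u_\theta),\qquad
\nabla e_\theta=f_\theta^{1+\alpha}\{(1+\alpha)u_\theta u_\theta^T+\nabla u_\theta\},
$$
and $\nabla\psi_\theta=K(\delta_g)\nabla e_\theta-a_\theta u_\theta^T$. So, for any $A$, (SA7) gives on $\N$
\begin{equation}
|a_\theta|\le Cgf_\theta^\alpha|u_\theta|,\qquad |\nabla a_\theta|\le CgL .
\label{EQ:env}
\end{equation}
When $A<1$, (SA7) says that $y=f_\theta/g$ is bounded. So is $y|K(\delta_g)|$, which equals $|y^{1-A}-y|/|A|$, or $y|\log y|$ if $A=0$. Thus $f_\theta(1+|K(\delta_g)|)\le Cg$, and (\ref{EQ:env}) also holds with $\psi_\theta$ or $b_\theta$ in place of $a_\theta$. Now (C1)--(C3) follow from $\sum_xgL<\infty$ and (SA5).
\end{proof}

\begin{theorem}\label{THM:main}
Assume (SA1)--(SA7) with $A<1$ or, more generally, (SA2)--(SA4) and (C1)--(C3) with any $A$. Then, with probability tending to one, Equation (\ref{EQ:est}) has exactly one root $\hat\theta_n$ with $|\hat\theta_n-\theta^g|\le n^{-1/4}$. This consistent sequence of roots satisfies
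\begin{equation}
\sqrt n(\hat\theta_n-\theta^g)=J_g^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(X_i)-E_g\varphi\}+o_p(1)\ \toD\ N_p(0,J_g^{-1}V_gJ_g^{-1}).
\label{EQ:rep}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{LEM:cond} we may assume (C1)--(C3). By (C1), $S(g,f_\theta)$ can be differentiated termwise at its minimum, so $U(\theta^g)=0$. The sum $\sum_x\xi_na_\theta$ has finitely many non-zero terms. By (C1) and (C3), the other two series in (\ref{EQ:key}) are continuously differentiable on $\N$, term by term.

\medskip\noindent
\textit{The value at $\theta^g$:} Since $a_{\theta^g}=g\varphi$, identity (\ref{EQ:key}) gives
$$
\sqrt n\,U_n(\theta^g)=\sqrt n\sum_x(r_n-g)\varphi
+\sum_x\sqrt m\,\{\xi_n-(t_n-1)\}\frac{a_{\theta^g}}{\sqrt g}
-\sum_x\sqrt m\,I_n\frac{b_{\theta^g}}{\sqrt g}.
$$
For fixed $x$ we have $t_n-1=O_p(n^{-1/2})$ and $P(I_n=1)\to0$, while $K(\delta)=\delta+O(\delta^2)$ near zero. So each term of the last two series tends to zero in probability. By Lemmas \ref{LEM:bin} and \ref{LEM:dct}, with (C2) and (C3), so do their sums. Moreover $E_g|\varphi|^2=\sum_x|g^{-1/2}a_{\theta^g}|^2$ is finite by (C2). The central limit theorem yields
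\begin{equation}
\sqrt n\,U_n(\theta^g)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(X_i)-E_g\varphi\}+o_p(1)\ \toD\ N_p(0,V_g).
\label{EQ:clt}
\end{equation}

\medskip\noindent
\textit{The derivative:} Let $\N_n$ be the closed ball of radius $n^{-1/4}$ about $\theta^g$. For large $n$, identity (\ref{EQ:key}) gives
$$
\sup_{\N_n}|\nabla U_n+J_g|\le\sup_{\N_n}|\nabla U+J_g|+\sum_x|\xi_n|\sup_\N|\nabla a_\theta|+\sup_\N\sum_xI_n|\nabla b_\theta| .
$$
The first term tends to zero because $\nabla U$ is continuous and $\nabla U(\theta^g)=-J_g$. The second is $o_p(1)$ by Lemmas \ref{LEM:bin} and \ref{LEM:dct} and (C2). The third is $o_p(1)$ by (C1), since any fixed finite set of cells is fully occupied with probability tending to one.

\medskip\noindent
\textit{Consistency and asymptotic normality:} The roots of (\ref{EQ:est}) are the fixed points of $T_n(\theta)=\theta+J_g^{-1}U_n(\theta)$. We have just shown that the Lipschitz constant $\eta_n$ of $T_n$ on $\N_n$ is $o_p(1)$. By (\ref{EQ:clt}), $\Delta_n=T_n(\theta^g)-\theta^g=J_g^{-1}U_n(\theta^g)$ is $O_p(n^{-1/2})$. So, with probability tending to one, $\eta_n\le\frac12$ and $|\Delta_n|\le\frac12n^{-1/4}$. On this event $T_n$ is a contraction of $\N_n$ into itself, and it has a unique fixed point $\hat\theta_n$ there; off the event, define $\hat\theta_n$ arbitrarily. On the event,
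$$
|\hat\theta_n-\theta^g-\Delta_n|=|T_n(\hat\theta_n)-T_n(\theta^g)|\le\eta_n|\hat\theta_n-\theta^g| .
$$
This gives first $|\hat\theta_n-\theta^g|\le2|\Delta_n|$, and then $\hat\theta_n-\theta^g=\Delta_n+o_p(n^{-1/2})$. Now (\ref{EQ:rep}) follows from (\ref{EQ:clt}).
\end{proof}

The leading term in (\ref{EQ:rep}) is free of $h$, so the estimators for any two penalty factors covered by the theorem differ by $o_p(n^{-1/2})$. When $g=f_{\theta^g}$ we have $\varphi=g^\alpha u_{\theta^g}$ and $J_g=\sum_xg^{1+\alpha}u_{\theta^g}u_{\theta^g}^T$, so the limit is free of $\lambda$ as well.

\section{The Case $A\ge1$: Tail Conditions and Illustrations}
\label{SEC:large}

Theorem \ref{THM:main} covers $A\ge1$, but (C1)--(C3) no longer all follow from the original assumptions. The next result lists what we add to them.

\begin{corollary}\label{COR:large}
Let $A\ge1$ and assume (SA1)--(SA7). The conclusions of Theorem \ref{THM:main} hold provided that
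\begin{itemize}
\item[(i)] $h=1/A$ or $\sum_xg^{-1/2}f_{\theta^g}^{1+\alpha}|u_{\theta^g}|<\infty$, and
\item[(ii)] Condition (C2) holds.
\end{itemize}
Here (i) is automatic when the model is correct. Condition (ii) is automatic when $A=1$. It also holds for $1<A\le3/2$ if the series in (SA5) stays finite with the supremum over $\N$ taken inside the sum.
\end{corollary}

\begin{proof}
We have $\psi_\theta=(a_\theta-e_\theta)/A$ and $b_\theta=a_\theta/A+(h-1/A)e_\theta$. The bounds (\ref{EQ:env}) and $\sum_xgL<\infty$ remain valid. So (i) gives (C3), and (C1) reduces to the uniform convergence of $\sum_x(|e_\theta|+|\nabla e_\theta|)$ on $\N$.

By (SA6), $\sum_x|e_\theta|$ and $\sum_x|\nabla^2e_\theta|$ are bounded on $\N$. Taylor's formula for $e_\theta$ along each coordinate axis, with integral remainder, therefore gives $\sum_x|\nabla e_{\theta^g}|<\infty$. Integration along segments shows that $\sum_x|\nabla e_\theta|$, and then $\sum_x|e_\theta|$, is finite and Lipschitz on $\N$. Dini's theorem gives the uniform convergence.

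If $g=f_{\theta^g}$, the series in (i) converges by (SA5). If $A\le3/2$, so does the second series in (C2), by (\ref{EQ:env}). The first series in (C2) is at most $C\sum_x(gL)^{1/A}$, which is finite for $A=1$. For $1<A\le3/2$, Young's inequality gives $(gL)^{1/A}\le g+(g^{1/2}L)^{2/(2A-1)}$, and this is summable when $\sum_xg^{1/2}L<\infty$.
\end{proof}

We now show that neither (i) nor (ii) can be omitted. Take positive numbers $\pi(x)$, $x\ge2$, with sum $1/4$. For $\theta\in\Theta=\omega=(-\frac12,\frac12)$ let
$$
f_\theta(0)=\tfrac12,\qquad f_\theta(1)=\tfrac14(1-\theta),\qquad f_\theta(x)=(1+\theta)\pi(x)\quad(x\ge2).
$$
The score and its derivatives are bounded. With sums running over $x\ge2$, put
$$
Q=\sum\pi^{1+\alpha},\qquad R_n=\sum r_n^A\pi^B,\qquad W_n=\sum I_n\pi^{1+\alpha}.
$$
We shall choose a positive $g$ such that
\begin{equation}
g(1)=\tfrac14,\qquad \sum g^A\pi^B=Q,\qquad g\le C\pi\ \ (x\ge2),\qquad \sum g^{1/2}<\infty .
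\label{EQ:g}
\end{equation}
The first two conditions make $U(\theta)$ the same as it is for $g=f_0$. So $S(g,f_\theta)-S(f_0,f_\theta)$ is constant, $\theta^g=0$ and $J_g=Q+4^{-1-\alpha}>0$. The last two give (SA7) and (SA5), so all of (SA1)--(SA7) hold. When $r_n(1)>0$,
\begin{align*}
A\,U_n(\theta)={}&(1+\theta)^{B-1}R_n-(1+\theta)^\alpha\{Q+(hA-1)W_n\}\\
&-4^{-1-\alpha}\left[\{4r_n(1)\}^A(1-\theta)^{B-1}-(1-\theta)^\alpha\right].
\end{align*}
Since $4r_n(1)=1+O_p(n^{-1/2})$ and $0\le W_n\le Q$, a sequence of roots of order $O_p(n^{-1/2})$ can exist only if
\begin{equation}
R_n-Q-(hA-1)W_n=O_p(n^{-1/2}).
\label{EQ:nec}
\end{equation}

\begin{example}[Failure for every $A\ge1$ and $h\ne1/A$]\label{EX:empty}
Let $\pi(x)=2^{-x-1}$ and $g(x)=c\,\pi(x)^{3+3\alpha}$ for $x\ge2$, with $c$ determined by $\sum g^A\pi^B=Q$. From $Q\le2\pi(2)^{1+\alpha}$ we get $g(2)\le2\pi(2)=1/4$, and hence $\sum_{x\ge2}g\le2/7$. Put $g(1)=1/4$ and give the remaining mass to $x=0$. Then (\ref{EQ:g}) and (C2) hold.

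We have $R_n-Q=\sum(A\xi_n-I_n)g^A\pi^B$ and $g^A\pi^B\le Cg$. So Lemma \ref{LEM:bin} gives $E|\sqrt n(R_n-Q)|^q\le C\sum g^{q/2}<\infty$. Next choose $x_n$ with $\pi(x_n)^{1+\alpha}$ of exact order $n^{-2/5}$. Then $ng(x_n)\to0$, so this cell is empty with probability tending to one. Therefore $\sqrt n\,W_n\toP\infty$, and (\ref{EQ:nec}) fails. No sequence of roots is $\sqrt n$-consistent.
\end{example}

\begin{example}[Failure at the model for $\alpha=0$, $A>3/2$ and every $h$]\label{EX:rare}
Let $g=f_0$ and $\pi(x)=cx^{-\kappa}$, where $2<\kappa<2A-1$. Then (\ref{EQ:g}) and (i) hold, and $EW_n\le n^{-1/2}\sum\pi^{1/2}$ by Lemma \ref{LEM:bin}. Further,
$$
R_n-Q=A\sum(r_n-\pi)+\sum\pi\{t_n^A-1-A(t_n-1)\}.
$$
The first sum is $O_p(n^{-1/2})$, and every term of the second is non-negative by convexity. Since $\kappa<2A-1$, we can choose $\beta<1/(\kappa-1)$ with $\gamma=(\beta\kappa-1)(A-1)>1/2$. With probability tending to one, the largest observation exceeds $n^\beta$. Its cell then has $r_n\ge1/n$ and $t_n\ge n^{\beta\kappa-1}/c$. For large $n$ it contributes at least $r_n(t_n^{A-1}-A)\ge n^{\gamma-1}/C$ to the second sum. Hence $\sqrt n(R_n-Q)\toP\infty$, and (\ref{EQ:nec}) fails again.

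Taking $\kappa$ close to $2A-1$ shows that the exponent $q$ in (C2) cannot be increased here. The example includes the unpenalized Pearson chi-square ($A=2$, $h=1/2$), so Theorem 1 of Ghosh (2015) also needs a tail condition in this range.
\end{example}

These examples locate two gaps in the earlier argument. It asserts that $\sum_{x:r_n=0}e_{\theta^g}=o_p(n^{-1/2})$, which Example \ref{EX:empty} contradicts. It also bounds $K'$ between $\delta_n(x)$ and $\delta_g(x)$ uniformly in $x$, which fails at the largest observation in Example \ref{EX:rare}. Neither difficulty affects the conclusion for the model used in the simulations of Ghosh and Basu (2017).

\begin{example}[The Poisson model]
Let $f_\theta$ be the Poisson mass function with mean $\theta$, and let $g=f_{\theta^g}$. The ratio $g/f_\theta=\exp(\theta-\theta^g)(\theta^g/\theta)^x$ violates (SA7) on every neighborhood of $\theta^g$ unless $A=1$. However, on $\N=[\theta^g/2,3\theta^g/2]$ the functions $\psi_\theta$, $a_\theta$, $b_\theta$ and their derivatives are bounded by $C^{x+1}/(x!)^{1+\alpha}$. So (C1)--(C3) hold, and Theorem \ref{THM:main} applies for all $\alpha$, $\lambda$ and $h$.
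\end{example}

\section{Conclusions and Discussions}
\label{SEC:end}

Once the data are separated from the parameter by (\ref{EQ:key}), the asymptotics of the MPSDE need only binomial moments, dominated convergence and the contraction principle. The status of the theorem of Ghosh and Basu (2017) is as follows.
\begin{itemize}
\item For $A<1$ it holds under the original assumptions. This covers all $\lambda<0$ with $\alpha<1$, the robust estimators for which the penalty was proposed. It also holds under those assumptions for $A=1$ if $h=1$ or the model is correct.
\item For $A\ge1$ and $h\ne1/A$ it is false in its stated generality. It is true for all $A\ge1$ and all $h$ under the tail conditions of Corollary \ref{COR:large}.
\item For the unpenalized estimators with $A>1$, it is false when $\alpha=0$ and $A>3/2$. For the other unpenalized estimators with $A>1$ we have proved it under (C2), and have not determined whether that condition can be removed.
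\end{itemize}
Like the original theorem, these results concern a local root of the estimating equation and not the global minimizer of the divergence.

\end{document}
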